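# Over-parameterized PAC-Bayesian Learning beyond the Kernel Regime: Global Convergence and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian learning trains the means and standard deviations of a probabilistic network, and its certificates depend on the expected training loss. Huang et al. (2022) stated that gradient flow drives this loss to zero at the linear rate given by the neural tangent kernel. Their argument controls only the error of the mean predictor, and we show that the stated rate fails for all sufficiently wide networks. We then determine the true behavior of the same two-layer ReLU model. For every dataset with a positive definite tangent kernel and all initialization scales, gradient flow at large finite width $m$ converges to zero expected loss, although the parameters leave the kernel regime. For $t\ge m$ the loss is either $\Theta\big(m/(t\log^3(2+t/m))\big)$ or $\exp(-\Theta(t/m))$, up to constant factors, and a half-space condition on the inputs decides which. For small initial noise, width $\widetilde O(n^4/\lambda_0^4)$ suffices, in place of the previously stated $n^6/(\lambda_0^4\delta^3)$.

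## 1 Introduction

A probabilistic neural network draws its weights from a trainable distribution $Q$. Training $Q$ on a PAC-Bayesian bound produces a predictor together with a risk certificate (Langford & Caruana, 2001; Dziugaite & Roy, 2017). The data enter the certificate through the expected training loss $\widehat R_S(Q)$, so a convergence theory has to control this quantity.

The main theorem of Huang et al. (2022, Theorem 4.4) concerns a two-layer ReLU network with Gaussian weights, trained on $\widehat R_S(Q)$. Let $\lambda_0$ be the least eigenvalue of the limiting neural tangent kernel (NTK) on the $n$ inputs. The theorem states that, for width $m=\Omega\big(n^6/(\lambda_0^4\delta^3(\sigma_0^2+\hat\sigma^2))\big)$ and with probability $1-\delta$,

$$\widehat R_S(Q,t)\le e^{-\lambda_0t}\,\widehat R_S(Q,0).\tag{1}$$

The proof replaces $\mathbb E\|f-\mathbf Y\|^2$ by $\|\mathbb Ef-\mathbf Y\|^2$ and treats the standard deviations as constant. The difference between these two losses is the predictive variance, which does not shrink with the width. To remove it, every neuron must travel a distance of order one. Two questions therefore remain.

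**Q1:** Does gradient flow reach zero expected loss?

**Q2:** If so, at what rate, and at what width?

Our contributions are as follows.

- We prove global convergence at finite width for all initialization scales, assuming only $\lambda_0>0$ (Theorem 4.3).
- We give matching upper and lower bounds on the loss for every such dataset. The lower bounds disprove (1).
- For small initial noise, we prove convergence at width $\widetilde O(n\|\mathbf X\|_2^6/\lambda_0^4)$, with logarithmic dependence on $1/\delta$. In this regime (1) holds until the loss reaches an explicit level (Theorem 4.11).
- We describe the training curve uniformly over all times. It consists of a kernel phase and a slower phase in which the neurons move independently (Theorem 4.12).

The main tool is a Łojasiewicz inequality whose constants do not depend on the width. It needs only a small fraction of well-behaved neurons, and the tangent kernel need not stay close to its initial value.

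## 2 Related Work

**PAC-Bayesian Analysis.** PAC-Bayesian bounds (McAllester, 1999) control the population risk of a randomized predictor by its expected training loss and a KL divergence. We study the optimization of the first term.

**PAC-Bayesian Learning.** The closest work is Huang et al. (2022), whose kernel analysis was extended to deep networks by Huang et al. (2023). Clerico, Deligiannidis & Doucet (2023) prove a Gaussian limit for wide shallow stochastic networks near initialization. Clerico & Guedj (2023) derive regularized NTK dynamics at infinite width with fixed weight variances, and there the predictive variance stays constant. Ziyin et al. (2022) show that the predictive variance of optimally trained stochastic networks vanishes with the width, which is a statement about minimizers. Descours et al. (2023) prove a law of large numbers for variational training in the mean-field scaling. We know of no earlier proof that the expected loss of the present model converges to zero.

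**Neural Tangent Kernel.** Convergence proofs based on the NTK (Jacot et al., 2018; Du et al., 2019) keep the weights near their initial values. For deterministic ReLU networks, Oymak & Soltanolkotabi (2020) obtain a width of order $n\|\mathbf X\|_2^6/\lambda_0^4$. Theorem 4.11 reaches this width for the expected loss, and it borrows their way of counting activation changes.

We use two other known methods. Bounding path length through a gradient inequality is due to Łojasiewicz and Kurdyka (Kurdyka, 1998). Coupling neurons to independent particles is standard in mean-field theory (Mei et al., 2018). A slow drift caused by injected noise of prescribed size is studied by Shalova et al. (2024).

## 3 Preliminary

### 3.1 Notation

The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ are unit vectors and form the rows of $\mathbf X$. The labels form $\mathbf Y\in\mathbb R^n$. We delete any zero column of $\mathbf X$, since it plays no role in training. Put

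$$\chi=\|\mathbf X\|_2\in[1,\sqrt n],\qquad \xi=\min\{|x_{ik}|:x_{ik}\ne0\}.$$

The norm $\|\cdot\|$ is Euclidean for vectors and parameter arrays, and spectral for Jacobians and kernels. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Positive constants $c,C$ may change from line to line, and they are absolute unless stated otherwise. The relation $\asymp$ means equality up to such constants.

### 3.2 Over-parameterized Probabilistic Neural Network

With $\phi(a)=\max(a,0)$, the network is

$$f(\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^mv_r\,\phi(\mathbf w_r^\top\mathbf x),\qquad \mathbf w_r=\mu_r+\sigma_r\odot\epsilon_r,\quad\epsilon_r\sim\mathcal N(0,\mathbf I_d).$$

The signs $v_r$ are uniform and stay fixed. The parameters $\theta_r=(\mu_r,\sigma_r)$ are trained from $\mu_{rk}(0)\sim\mathcal N(0,\hat\sigma^2)$ and $\sigma_{rk}(0)=\sigma_0$. All these random variables are independent. Define

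$$a_{ri}=\mu_r^\top\mathbf x_i,\qquad s_{ri}=\|\sigma_r\odot\mathbf x_i\|,\qquad z_{ri}=a_{ri}/s_{ri},$$

with $z_{ri}=\pm\infty$ if $s_{ri}=0\ne a_{ri}$. We drop the index $r$ when discussing one neuron. For $Z\sim\mathcal N(0,1)$ let

$$g(z)=\mathbb E\phi(z+Z)=z\Phi+\varphi,\qquad\nu(z)=\operatorname{Var}\phi(z+Z),\qquad p=g(1-\Phi),\qquad q=\Phi-g\varphi.$$

Since $\mathbb E\phi(z+Z)^2=zg+\Phi$, we have $\nu=q+zp$ and $\nu'=2p$. We abbreviate $q_{ri}=q(z_{ri})$, and likewise for the other functions.

### 3.3 The PAC-Bayesian Learning

As in the main theorem of Huang et al. (2022), the objective is the expected squared loss without the KL term:

$$R=\widehat R_S(Q)=\tfrac12\mathbb E_\epsilon\|f(\mathbf X)-\mathbf Y\|^2.$$

For one neuron put

$$\psi_i(\theta_r)=\mathbb E\phi(\mathbf w_r^\top\mathbf x_i)=s_ig(z_i),\qquad U(\theta_r)=\tfrac12\sum_is_i^2\nu(z_i),$$

and let $\Psi=(\psi_1,\dots,\psi_n)$. Independence of the neurons gives

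$$R=\tfrac12\|\mathbf e\|^2+V,\qquad\mathbf e=\frac1{\sqrt m}\sum_rv_r\Psi(\theta_r)-\mathbf Y,\qquad V=\frac1m\sum_rU(\theta_r).$$

Where the $s_i$ are positive,

$$\nabla_\mu\psi_i=\Phi_i\mathbf x_i,\quad\partial_{\sigma_k}\psi_i=\frac{\varphi_i\sigma_kx_{ik}^2}{s_i},\quad\nabla_\mu U=\sum_is_ip_i\mathbf x_i,\quad\partial_{\sigma_k}U=\sigma_k\sum_iq_ix_{ik}^2.\tag{2}$$

The function $U$ is $C^1$ everywhere, and terms with $s_i=0$ contribute nothing to it or to its gradient. Each $\psi_i$ is convex and 1-Lipschitz, and it is differentiable unless $a_i=s_i=0$.

If $s_i=0$, every subgradient of $\psi_i$ has $\mu$-part $\Phi_i\mathbf x_i$ for some number $\Phi_i\in[0,1]$, and its $\sigma_k$-part vanishes whenever $\sigma_k\neq0$. Pairs with $s_{ri}=0$ are therefore omitted from all expressions involving $p,q,\nu$ or $\varphi$.

### 3.4 Neural Tangent Kernel

Let $J$ be any matrix whose $(i,r)$ block is $v_r/\sqrt m$ times a subgradient of $\psi_i$ at $\theta_r$. Then $\|J\|\le\sqrt n$, and $JJ^\top$ is the tangent kernel of the mean predictor. Write $\nabla R=J^\top\mathbf e+\nabla V$.

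A *gradient flow* is a locally absolutely continuous curve with $\dot\theta=-\nabla R$ for almost every $t$ and some such $J$. The right-hand side is upper semicontinuous, has compact convex values and grows at most linearly, so a flow exists for all time (Aubin & Cellina, 1984). Our results hold for every flow.

If $\mathbf h$ is a subgradient at $\theta_r(t)$, then $t'\mapsto\psi_i(\theta_r(t'))-\langle\mathbf h,\theta_r(t')\rangle$ is minimized at $t'=t$. Hence the chain rule holds almost everywhere:

$$\dot{\mathbf e}=-JJ^\top\mathbf e-J\nabla V,\qquad\dot R=-\|\nabla R\|^2.\tag{3}$$

The *pattern* of a vector $\mu$ that is orthogonal to no input is $\pi=(\mathbb I\{\mu^\top\mathbf x_i>0\})_{i\le n}$. Let $\Pi$ be the set of all patterns, and let $\mathbf M_\pi=\operatorname{diag}(\pi)\mathbf X\mathbf X^\top\operatorname{diag}(\pi)$. The limiting NTK is $\boldsymbol\Theta^\infty=\mathbb E\,\mathbf M_\pi$, where $\pi$ is the pattern of a standard Gaussian vector.

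## 4 Theoretical Results

### 4.1 Optimization analysis

We keep the assumption of Huang et al. (2022) throughout.

**Assumption 4.1.** $\lambda_0=\lambda_{\min}(\boldsymbol\Theta^\infty)>0$.

**Definition 4.2 (One-sided data).** The inputs are *one-sided* if there are a coordinate $k$ and a vector $\mathbf u$ such that $\mathbf u^\top\mathbf x_i<0$ for every $i$ with $x_{ik}\ne0$.

A single nonnegative feature, such as a pixel intensity or a bias coordinate, makes the inputs one-sided. Inputs that have no zero entries and contain the origin in their convex hull are not one-sided.

**Theorem 4.3 (Global convergence and exact rate).** *Let $\sigma_0,\hat\sigma>0$ be arbitrary. There are constants $c,C>0$, depending only on $\mathbf X,\mathbf Y,\sigma_0,\hat\sigma$, with the following property. If $\delta\in(0,1)$ and $m\ge C\log(2/\delta)$, then with probability at least $1-\delta$ every gradient flow converges to a point with $R=0$. Moreover, for all $t\ge m$:*

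*(a) if the inputs are one-sided,*

$$\frac{c\,m}{t\log^3(2+t/m)}\le\widehat R_S(Q,t)\le\frac{C\,m}{t\log^3(2+t/m)};$$

*(b) otherwise,*

$$c\,e^{-Ct/m}\le\widehat R_S(Q,t)\le C\,e^{-ct/m}.$$

**Remark 4.4.** In both cases $R(m)\ge c$, so (1) fails on every dataset once $m$ is large. Since $R=0$ forces $\sigma=0$, each neuron moves by at least $\sigma_0\sqrt d$. The dependence on $\delta$ is optimal when $\mathbf Y\ne0$, because with probability $2^{-m}$ all the $v_r$ have the wrong sign for a given nonzero label.

The proof has two parts: a local convergence criterion, and an argument that the flow reaches a point where the criterion applies. We state the steps here and prove them in Appendix B.

**Definition 4.5 (Regular point).** A point $\theta$ is *$(\lambda,\beta)$-regular*, where $\lambda,\beta>0$, if there are a set $G$ of neurons and a number $\eta\ge0$ with $4\chi^2\eta^2\beta\le\lambda$ such that:

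1. $J_GJ_G^\top\succeq\lambda\mathbf I$ for every choice of $J$, where $J_G$ consists of the columns belonging to $\mu_r$, $r\in G$;
2. $p_{ri}\le\eta\,q_{ri}$ for all $r\in G$ and all $i$;
3. $\frac1m\sum_{r=1}^m\varphi_{ri}^2/q_{ri}\le\beta$ for all $i$.

The variance term perturbs the residual, and the residual can in turn increase the variances. The product $\eta^2\beta$ controls this feedback, so it is enough to make one factor small. Theorem 4.3 uses small $\eta$, and Theorem 4.11 uses small $\beta$. Set

$$\kappa=1+\chi\sqrt{\beta/\lambda},\qquad N=\sqrt m\,\|\nabla R\|,\qquad D=\frac1m\sum_{r,i}s_{ri}^2q_{ri},\qquad H^2=\frac1m\sum_{r,i}s_{ri}^2q_{ri}^2.$$

**Lemma 4.6 (Gradient at a regular point).** *At a $(\lambda,\beta)$-regular point,*

$$\langle\nabla_\sigma R,\sigma\rangle\ge-\frac{\beta N^2}{2\lambda},\qquad D\le\frac{2\kappa N\|\sigma\|}{\sqrt m},\qquad H\le\frac{2\kappa N}\xi,\qquad\sqrt{\lambda m}\,\|\mathbf e\|\le N+C\chi H.$$

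**Lemma 4.7 (Łojasiewicz inequality).** *Let $\theta$ be $(\lambda,\beta)$-regular and let $m\ge C\chi^2/\lambda$.*

*(I) If $R>10V$, then $\|\nabla R\|^2\ge\frac32\lambda R$.*

*(II) Suppose $0<R\le10V$, $\|\sigma\|\le\Sigma\sqrt m$ and $\|\theta\|\le M\sqrt m$. Put $A=\chi M/\xi$ and $u=\log(5\chi^2M^2/R)$. Then $u\ge0$ and $R\le C\kappa N\omega(u)$, where*

$$\omega(u)=\min\{\Sigma,Ae^{-u/4}\}+\min\Big\{\frac\Sigma{1+u},\frac A{(1+u)^{3/2}}\Big\}.$$

The exponent $3/2$ makes $\omega$ integrable, which bounds the length of the path. It also produces the cube of the logarithm in Theorem 4.3.

**Lemma 4.8 (Change of weights during training).** *There is an absolute constant $C_1$ with the following property. Suppose every point within distance $\rho\sqrt m$ of $\theta(t_0)$ is $(\lambda,\beta)$-regular and has norm at most $M\sqrt m$. Suppose also that $m\ge C_1\chi^2/\lambda$ and that $\Sigma\in(0,M]$ satisfies*

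$$3\kappa\Big(\|\sigma(t_0)\|+2\sqrt{R(t_0)/\lambda}\Big)\le\Sigma\sqrt m,\qquad C_1\kappa\Sigma\log\frac{3\chi M}{\xi\Sigma}\le\rho.\tag{4}$$

*Then the path after $t_0$ has length less than $\rho\sqrt m$, it satisfies $\|\sigma(t)\|\le\Sigma\sqrt m$, and it converges to a point with $R=0$.*

The next lemma supplies regular points far from the initialization. Here $C_0$ is the absolute constant of Lemma A.1.

**Lemma 4.9 (Kernel during training).** *There is $L_0=L_0(\mathbf X)>0$ with the following property. Suppose that for each $\pi\in\Pi$ at least $p_0m>0$ neurons have pattern $\pi$ and $\min_i|z_{ri}|\ge L$. Put $\lambda=p_0\lambda_0/4$. If $L\ge L_0$, then $JJ^\top\succeq\lambda\mathbf I$. If $L\ge L_1:=\max\{L_0,2\chi\sqrt{C_0^3/\lambda}\}$, then the point is $(\lambda,C_0)$-regular.*

Finally, on the time scale $\tau=t/m$, each neuron will be shown to follow the *free flow*

$$\frac{d\bar\theta_r}{d\tau}=-\nabla U(\bar\theta_r),\qquad\bar\theta_r(0)=\theta_r(0).$$

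**Lemma 4.10 (Free flow).** *For every $\mu(0)$ and all $\tau\ge0$,*

$$\sigma_0e^{-n\tau}\le\bar\sigma_k(\tau)\le\sigma_0,\qquad\|\bar\mu(\tau)-\mu(0)\|\le b_0:=C_0n\sigma_0/\xi^2.$$

*Moreover $\bar\sigma(\tau)\to0$ as $\tau\to\infty$.*

### 4.2 Training with polynomial width

For small initial noise, Lemma 4.8 applies already at $t_0=0$, and all constants are absolute.

**Theorem 4.11 (Explicit width).** *Let $\Lambda=\log(2nd/(\lambda_0\xi))$ and $\delta\in(0,1)$. Suppose*

$$\frac{\sigma_0}{\hat\sigma}\le\frac{c\,\lambda_0^{3/2}}{\chi^3\sqrt d\,\Lambda},\qquad m\ge\frac{C\Lambda^2\chi^6}{\lambda_0^4}\Big(\frac{\|\mathbf Y\|^2}{\hat\sigma^2}+n\log\frac{2n}\delta\Big).$$

*Then with probability at least $1-\delta$ every gradient flow converges to a point with $R=0$. With $\Sigma_0^2=d\sigma_0^2+R(0)/(\lambda_0m)$, it satisfies, for all $t\ge0$,*

$$R(t)\le\max\Big\{e^{-\lambda_0t}R(0),\ \frac{C\chi^2\Sigma_0^2}{1+\chi^2t/m}\Big\},\qquad\|\mathbf e(t)\|^2\le e^{-\lambda_0t}\|\mathbf e(0)\|^2+\frac{C\chi^4\Sigma_0^2}{\lambda_0m}.$$

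For bounded labels and constant $\hat\sigma$, the required width is $\widetilde O(n\chi^6/\lambda_0^4)$, which is at most $\widetilde O(n^4/\lambda_0^4)$. It is $\widetilde O(n)$ when $\chi$ and $\lambda_0$ are of order one.

### 4.3 Analysis of the two time scales

With $z_i=\mu^\top\mathbf x_i/\sigma_0$ and $\mu\sim\mathcal N(0,\hat\sigma^2\mathbf I_d)$, define

$$\bar{\boldsymbol\Theta}_{ij}=\mathbf x_i^\top\mathbf x_j\,\mathbb E[\Phi(z_i)\Phi(z_j)]+\sum_kx_{ik}^2x_{jk}^2\,\mathbb E[\varphi(z_i)\varphi(z_j)],\qquad\bar V(\tau)=\mathbb E\,U(\bar\theta_1(\tau)).$$

**Theorem 4.12 (Training curve).** *In the setting of Theorem 4.3, with probability at least $1-\delta$,*

$$\sup_{t\ge0}\big\|\mathbf e(t)-e^{-t\bar{\boldsymbol\Theta}}\mathbf e(0)\big\|\le\frac{C\log(2/\delta)}{\sqrt m}.$$

*In addition, $\sup_{t\ge0}|V(t)-\bar V(t/m)|\to0$ in probability as $m\to\infty$.*

Thus the mean predictor fits the labels in time of order one, under a Gaussian-smoothed kernel. The variance then decays in time of order $m$, along a curve that does not depend on the labels.

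## 5 Discussion

Kernel dynamics describe only the first phase of training. The final rate is set by neurons that are inactive on all inputs using some feature. Their noise in that feature is penalized only through a Gaussian tail, and such neurons exist exactly when the data are one-sided.

Our results have three limitations. For arbitrary $\sigma_0/\hat\sigma$, the proof gives a width that is finite but not polynomial in $n$ and $1/\lambda_0$, and we do not know whether polynomial width suffices there. We treat gradient flow on the exact expectation, without discretization or sampling noise. Finally, like the theorem they replace, our results omit the KL term.

## A Preliminary Lemmas

**Lemma A.1.** *We have $\frac25\Phi\le q\le\Phi$ and $0<\nu\le1$, and $\nu$ is increasing. There is an absolute constant $C_0$ such that, on $\mathbb R$,*

$$0<p\le\frac{C_0q}{1+|z|},\qquad\varphi^2\le\frac{C_0q}{1+z^2},\qquad q^2\le C_0\nu,\qquad\nu\le C_0q,$$

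*and $\nu\le C_0q/z^2$ for $z\le-1$. Also $\nu\sim2\varphi/|z|^3$ as $z\to-\infty$.*

*Proof.* For $z\ge0$,

$$g\varphi/\Phi=z\varphi+\varphi^2/\Phi\le\varphi(1)+1/\pi<3/5.$$

For $z\le0\le y$ we have $\Phi(z-y)\le e^{-y^2/2}\Phi(z)$. Hence $g(z)=\int_0^\infty\Phi(z-y)\,dy\le\sqrt{\pi/2}\,\Phi(z)$, and $g\varphi/\Phi\le1/2$. This proves the bounds on $q$. Next, $\nu\le1$ because $\phi$ is 1-Lipschitz, and $\nu'=2p>0$.

As $z\to-\infty$,

$$\mathbb E\phi(z+Z)^j=\varphi(z)\int_0^\infty y^je^{-|z|y-y^2/2}\,dy\sim\frac{j!\,\varphi(z)}{|z|^{j+1}}\qquad(j=1,2).$$

Thus $q\sim\varphi/|z|$, $p\sim\varphi/z^2$ and $\nu\sim2\varphi/|z|^3$. As $z\to+\infty$, we have $q,\nu\to1$ and $p\sim\varphi$. The remaining inequalities follow by continuity and positivity. ∎

**Lemma A.2.** *At every point,*

$$\max\{2V,D\}\le\frac{\chi^2\|\sigma\|^2}m,\qquad H^2\le CV,\qquad V\le CD,\qquad\|\nabla V\|\le\frac{C\chi H}{\sqrt m}.$$

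*Proof.* The first three bounds follow from Lemma A.1 and $\sum_ix_{ik}^2\le\chi^2$. By (2), $\|\nabla_\mu U\|^2\le\chi^2\sum_is_i^2p_i^2$. By (2) and Cauchy–Schwarz, $\|\nabla_\sigma U\|^2\le\chi^2\sum_is_i^2q_i^2$. Use $p\le C_0q$ and sum over the neurons. ∎

**Lemma A.3 (Matrix Chernoff; Tropp, 2012).** *Let $\mathbf M_1,\dots,\mathbf M_m$ be i.i.d. positive semidefinite $n\times n$ matrices of norm at most $B$, and let $\lambda_{\min}(\mathbb E\mathbf M_1)=\lambda_0$. Then their average is $\succeq0.9\lambda_0\mathbf I$ with probability at least $1-n\exp(-m\lambda_0/(200B))$.*

## B Proofs of Section 4.1

### Proof of Lemma 4.6

We have $J_G^\top\mathbf e=\nabla_{\mu_G}R-\nabla_{\mu_G}V$. Condition 1 and Lemma A.2 now give the last inequality of the lemma. Using (2) and condition 2 in place of Lemma A.2 gives

$$\sqrt{\lambda m}\,\|\mathbf e\|\le N+\chi\eta H.\tag{5}$$

Take weights $h_{rk}\in[0,1]$ such that $h_{rk}\ge q_{ri}$ whenever $x_{ik}\ne0$. Put

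$$\tilde s_{ri}^2=\sum_kh_{rk}\sigma_{rk}^2x_{ik}^2,\qquad D_h=\frac1m\sum_{r,i}q_{ri}\tilde s_{ri}^2.$$

Then $q_{ri}s_{ri}^2\le\tilde s_{ri}^2\le s_{ri}^2$, so $H^2\le D_h$. By (2),

$$\langle\nabla_\sigma R,h\odot\sigma\rangle=D_h+\frac1{\sqrt m}\sum_i\mathbf e_i\sum_rv_r\varphi_{ri}\frac{\tilde s_{ri}^2}{s_{ri}}.$$

By Cauchy–Schwarz and condition 3, the inner sum has absolute value at most $(m\beta\sum_rq_{ri}\tilde s_{ri}^2)^{1/2}$. So the second term has absolute value at most $\|\mathbf e\|\sqrt{m\beta D_h}$. Using (5) and $\chi\eta\sqrt{\beta/\lambda}\le\frac12$, we obtain

$$\langle\nabla_\sigma R,h\odot\sigma\rangle\ge\tfrac12D_h-N\sqrt{\beta D_h/\lambda}.\tag{6}$$

First take $h\equiv1$, so that $D_h=D$. Minimizing the right side of (6) over $D$ gives the first inequality. The left side is at most $N\|\sigma\|/\sqrt m$, and $\sqrt D\le\chi\|\sigma\|/\sqrt m$. This gives the second.

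Next take $h_{rk}=\max\{q_{ri}:x_{ik}\ne0\}$, with an empty maximum equal to zero. Then $h_{rk}^2\le\xi^{-2}\sum_ix_{ik}^2q_{ri}^2$, so

$$\|h\odot\sigma\|^2\le mH^2/\xi^2\le mD_h/\xi^2.$$

Now (6) gives $H\le\sqrt{D_h}\le2N(\xi^{-1}+\sqrt{\beta/\lambda})\le2\kappa N/\xi$. ∎

### Proof of Lemma 4.7

(I) Here $\|\mathbf e\|^2\ge1.8R$. Lemmas 4.6 and A.2 give $\|\nabla R\|\ge\sqrt{1.8\lambda R}-C\chi\sqrt{R/m}$, which is at least $\sqrt{1.5\lambda R}$ by the width condition.

(II) Lemma A.2 gives $R\le5\chi^2M^2$, so $u\ge0$. Together with Lemma 4.6 it also gives

$$R\le CD\le C\kappa N\Sigma.\tag{7}$$

Let $L=\sqrt{1+u/2}$, and split the sum $2V=\frac1m\sum s_{ri}^2\nu_{ri}$ at $z_{ri}=-L$.

For $z\ge-L$ we have $q\ge\frac25\Phi(-L)\ge ce^{-L^2}$, so $\nu\le Ce^{L^2}q^2$. These pairs contribute at most $Ce^{L^2}H^2$.

For $z<-L$ we have $\nu\le C_0q/L^2$ and $s\le|a|/L$. Since $\frac1m\sum a_{ri}^2\le\chi^2M^2$, Cauchy–Schwarz shows that these pairs contribute at most $CL^{-2}\min\{D,H\chi M/L\}$.

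By Lemma 4.6,

$$R\le\frac{Ce^{u/2}\kappa^2N^2}{\xi^2}+C\kappa N\min\Big\{\frac\Sigma{1+u},\frac A{(1+u)^{3/2}}\Big\}.$$

If the second term is the larger, we are done. Otherwise $\sqrt R\le Ce^{u/4}\kappa N/\xi$. Multiplying by $\sqrt R=\sqrt5\chi Me^{-u/2}$ gives $R\le C\kappa NAe^{-u/4}$. Combined with (7), this proves the claim. ∎

### Proof of Lemma 4.8

We argue up to the first exit from the ball. If $R$ reaches zero, the flow is constant from then on by (3).

Let $t_1\in[t_0,\infty]$ be the first time at which $R\le10V$. Since $\|\dot\theta\|=-\dot R/\|\nabla R\|$, Lemma 4.7(I) bounds the length before $t_1$ by $2\sqrt{R(t_0)/\lambda}$. So $\|\sigma(t)\|\le\Sigma\sqrt m/(3\kappa)$ up to $t_1$.

By (3) and the first inequality of Lemma 4.6, the quantity $\|\sigma\|^2+m\beta R/\lambda$ is nonincreasing. If $t_1$ is finite, then $R(t_1)\le5\chi^2\|\sigma(t_1)\|^2/m$. Hence, for $t\ge t_1$,

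$$\|\sigma(t)\|^2\le5\kappa^2\|\sigma(t_1)\|^2\le\Sigma^2m.$$

Both parts of Lemma 4.7 therefore apply. Since $R$ is nonincreasing and $du=-dR/R$, the total length is at most

$$2\sqrt{R(t_0)/\lambda}+C\kappa\sqrt m\int_0^\infty\omega(u)\,du.$$

The integral equals $6\Sigma(1+\log(A/\Sigma))$. For $C_1$ large, (4) makes the length at most $\rho\sqrt m/2$. So the flow never exits the ball, and it converges.

Since $\omega\le2\Sigma$, Lemma 4.7 keeps $\|\nabla R\|$ away from zero while $R$ stays away from zero. By (3), $R\to0$. ∎

### Proof of Lemma 4.9

Let $G$ contain exactly $j=\lceil p_0m\rceil$ such neurons of each pattern. For $\mathbf u\in\mathbb R^n$, the blocks of $J_G^\top\mathbf u$ are $m^{-1/2}v_r\mathbf X^\top(\Phi_r\odot\mathbf u)$, where $\Phi_r=(\Phi_{ri})_i$. Replacing each $\Phi_r$ by the pattern of neuron $r$ gives a vector of squared norm

$$\frac jm\sum_{\pi\in\Pi}\mathbf u^\top\mathbf M_\pi\mathbf u\ge\frac jm\mathbf u^\top\boldsymbol\Theta^\infty\mathbf u\ge\frac jm\lambda_0\|\mathbf u\|^2.$$

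The replacement changes the vector by at most $\sqrt{j|\Pi|/m}\,\chi\Phi(-L)\|\mathbf u\|$. Choose $L_0>0$ with $\sqrt{|\Pi|}\,\chi\Phi(-L_0)\le\sqrt{\lambda_0}/2$. Then $JJ^\top\succeq J_GJ_G^\top\succeq\lambda\mathbf I$.

By Lemma A.1, conditions 2 and 3 hold with $\eta=C_0/L$ and $\beta=C_0$. For $L\ge L_1$ we have $4\chi^2\eta^2\beta\le\lambda$. ∎

### Proof of Lemma 4.10

Primes denote $d/d\tau$. By (2), $\bar\sigma_k'=-\bar\sigma_k\sum_iq_ix_{ik}^2$. This gives the bounds on $\bar\sigma_k$, and it gives

$$s_i'\le-\frac{q_i}{s_i}\sum_k\bar\sigma_k^2x_{ik}^4\le-\xi^2q_is_i.$$

Hence $\int_0^\infty s_iq_i\,d\tau\le\sigma_0/\xi^2$. Since $\|\bar\mu'\|\le C_0\sum_is_iq_i$, the bound on $\bar\mu$ follows.

If the decreasing function $s_i$ had a positive limit, then $z_i$ would be bounded, and $s_iq_i$ would not be integrable. So every $s_i$ tends to zero. As $\mathbf X$ has no zero column, $\bar\sigma\to0$. ∎

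### Proof of Theorem 4.3

In this proof, constants may depend on $\mathbf X,\mathbf Y,\sigma_0,\hat\sigma$. All functions are written in the time $\tau=t/m$, and primes denote $d/d\tau$. Put

$$\zeta=\sqrt{\log(2/\delta)/m},\qquad\alpha=\sqrt m\,\|\mathbf e\|,\qquad\ell(\tau)=\log(2+\tau).$$

The width condition lets us take $\zeta$ below any fixed constant, and $m^{-1/2}\le2\zeta$. The flow satisfies

$$\theta_r'=-\nabla U(\theta_r)-v_r\sqrt m\sum_i\mathbf e_i\nabla\psi_i(\theta_r),\qquad R'=-N^2.\tag{8}$$

**(1) Choice of constants.** Let $\gamma=2\sigma_0L_0$. Call a neuron a *$\pi$-anchor* if $\mu_r(0)$ has pattern $\pi$ and

$$\min_i|a_{ri}(0)|\ge b_0+\gamma+2,\qquad\|\mu_r(0)\|\le b_1.$$

Each pattern corresponds to a nonempty open cone. So we can fix $b_1$ and $p_0>0$ such that, for every $\pi$, a neuron is a $\pi$-anchor with probability at least $4p_0$.

Take $\lambda$ and $L_1$ from Lemma 4.9, and let $\beta=C_0$. Set

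$$\varepsilon=\min\{1,\gamma/L_1\},\qquad\rho=\varepsilon\sqrt{p_0}/2,\qquad M=(2\hat\sigma+\sigma_0)\sqrt d+b_0+2.$$

Fix $\Sigma\in(0,\rho]$ satisfying the second condition in (4). By Lemma 4.10 and dominated convergence, we can then fix $T\ge1$ such that

$$3\kappa\big(\mathbb E\|\bar\sigma_1(T)\|^2\big)^{1/2}\le\Sigma/2.\tag{9}$$

On the convex set $\Omega=\mathbb R^d\times[\frac12\sigma_0e^{-nT},2\sigma_0]^d$, the maps $\nabla U$ and $\nabla\psi_i$ are bounded and Lipschitz. Indeed, the $s_i$ are bounded above and away from zero there, and $F$ and $(1+|z|)\,dF/dz$ are bounded for each $F\in\{\Phi,\varphi,p,q\}$. Hence the map $\mathbf b=(\langle\nabla\psi_i,\nabla U\rangle)_{i\le n}$ is also bounded and Lipschitz on $\Omega$.

**(2) The initialization event.** For small $\zeta$, the following hold together with probability at least $1-\delta$:

- There are at least $3p_0m$ anchors of each pattern, and $\|\mu(0)\|\le2\hat\sigma\sqrt{md}$.
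- $\|\mathbf e(0)\|\le C\zeta\sqrt m$ and $\|JJ^\top(0)-\bar{\boldsymbol\Theta}\|\le C\zeta$.
- $\frac1m\sum_r\|\bar\sigma_r(T)\|^2\le\mathbb E\|\bar\sigma_1(T)\|^2+C\zeta$.
- $\int_0^T\big\|\frac1m\sum_rv_r\mathbf b(\bar\theta_r(\tau))\big\|\,d\tau\le C\zeta$.

The first three items follow from Hoeffding's inequality and Gaussian tail bounds. Here we use that $v_r\psi_i(\theta_r(0))$ is symmetric and sub-Gaussian, and that $\mathbb EJJ^\top(0)=\bar{\boldsymbol\Theta}$ by (2).

For the last item, the free flows are independent of the signs, so the integral has mean at most $C/\sqrt m$. Changing one neuron changes it by at most $C/m$, so McDiarmid's inequality applies. We work on this event from now on.

**(3) Coupling up to time $T$.** Let $\Delta(\tau)=\max_r\|\theta_r(\tau)-\bar\theta_r(\tau)\|$. Consider times $\tau\le T$ before $\Delta$ first reaches $\min\{1,\frac12\sigma_0e^{-nT}\}$.

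At these times all neurons lie in $\Omega$. By Lemma 4.10, every anchor keeps its pattern and has $|a_{ri}|\ge\gamma+1$, so $|z_{ri}|\ge L_0$. Lemma 4.9 gives $JJ^\top\succeq\lambda\mathbf I$. Then (3) gives

$$\frac{\alpha'}m\le-\lambda\alpha+\Big\|\frac1m\sum_rv_r\mathbf b(\theta_r)\Big\|.$$

Integrating and using step (2), we get $\int_0^\tau\alpha\le C\zeta+C\int_0^\tau\Delta$. By (8), $\Delta(\tau)\le C\int_0^\tau(\Delta+\alpha)$. Grönwall's inequality yields

$$\Delta(\tau)\le C\zeta,\qquad\int_0^\tau\alpha\le C\zeta.\tag{10}$$

For small $\zeta$ the threshold is never reached, so (10) holds on all of $[0,T]$.

**(4) Convergence.** We have $R(T)\le R(0)\le C\zeta^2m$. By (9), (10) and step (2), the first condition in (4) holds at $\tau=T$ for small $\zeta$.

Take any point within distance $\rho\sqrt m$ of $\theta(T)$. Its norm is at most $M\sqrt m$, and $\|\sigma\|\le2\rho\sqrt m$. So at most $p_0m$ neurons have $\|\sigma_r\|>\varepsilon$, and at most $p_0m$ are farther than $1$ from $\theta_r(T)$. At least $p_0m$ anchors of each pattern remain. They keep their patterns and have $|z_{ri}|\ge\gamma/\varepsilon\ge L_1$. By Lemma 4.9 the point is $(\lambda,C_0)$-regular.

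Lemma 4.8 now shows that the flow converges to a point with $R=0$.

**(5) Estimates valid for all times.** We have shown that $JJ^\top\succeq\lambda\mathbf I$ and $\|\theta\|\le M\sqrt m$ at all times. By (3) and Lemma A.2,

$$\|\mathbf e(\tau)\|\le e^{-\lambda m\tau}\|\mathbf e(0)\|+C/\sqrt m.\tag{11}$$

Since $V\le\chi^2M^2/2$, it follows that $R\le\chi^2M^2$ for $\tau\ge1$ when $m$ is large.

For $\tau\ge T$, Lemma 4.6 gives $\alpha\le CN$. The length bound of Lemma 4.8 says that $\int_T^\infty N\,d\tau\le\rho$. Using also (10), Cauchy–Schwarz and $R'=-N^2$, we get

$$\int_0^\infty\alpha\le C,\qquad\int_\tau^{2\tau}\alpha\le C\sqrt{\tau R(\tau)}\quad(\tau\ge T).\tag{12}$$

Minkowski's inequality gives $\sum_r\big(\int_T^\infty\|\theta_r'\|\big)^2\le\rho^2m$. So at least $2p_0m$ anchors of each pattern travel a length of at most $1$ after time $T$. Call them *persistent*. At all times a persistent anchor keeps its pattern and satisfies $\gamma\le|a_i|\le C$ and $s_i\le C$.

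For such a neuron, $\varphi_i/s_i=|z_i|\varphi_i/|a_i|\le1/\gamma$. By (2) and (8), $(\log\sigma_k)'=-\sum_iq_ix_{ik}^2+O(\alpha)$. By (12), $\sigma_k$ never vanishes, and

$$\sigma_k(\tau)\asymp\sigma_k(\tau_1)\exp\Big(-\int_{\tau_1}^\tau\sum_iq_ix_{ik}^2\Big)\qquad(0\le\tau_1\le\tau).\tag{13}$$

In particular $s_i\ge ce^{-n\tau}$. Choose a pattern with $\pi_1=1$. Its persistent anchors have $\nu(z_1)\ge\nu(0)$, so

$$R(\tau)\ge V(\tau)\ge ce^{-2n\tau}.\tag{14}$$

**(6) Part (b).** The lower bound is (14). If the inputs are not one-sided, then for each $r$ and $k$ there is an $i$ with $x_{ik}\ne0$ and $a_{ri}\ge0$. If $\sigma_{rk}\ne0$, this pair has $q_{ri}\ge1/5$. Therefore

$$H^2\ge\frac{\xi^2\|\sigma\|^2}{25m}\ge cV.$$

For $\tau\ge T$ we obtain $N^2\ge cR$, from Lemma 4.6 when $R\le10V$ and from Lemma 4.7(I) otherwise. So $R'\le-cR$. Since $R\le\chi^2M^2$ on $[1,T]$, the upper bound follows.

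**(7) The upper bound in (a).** For $\tau\ge1$, the quantity $u=\log(5\chi^2M^2/R)$ is finite and at least $1$. We have $\omega(u)\le C(1+u)^{-3/2}$ and $R(1+u)^3\le C$. So for $\tau\ge T$, both cases of Lemma 4.7 give $N^2\ge cR^2(1+u)^3$. This means $u'\ge ce^{-u}(1+u)^3$, and hence

$$\Big(\frac{e^u}{(3+u)^3}\Big)'=\frac{u\,e^u\,u'}{(3+u)^4}\ge c.$$

Thus $e^u\ge c\tau(3+u)^3$ for all $\tau\ge1$. This inequality also implies $3+u\ge c\,\ell(\tau)$. Therefore

$$R(\tau)\le\frac C{\tau\,\ell(\tau)^3}\qquad(\tau\ge1).\tag{15}$$

**(8) The lower bound in (a).** Perturbing the vector in Definition 4.2 gives a pattern $\pi$ for which the set

$$\mathcal K=\{k:\pi_i=0\text{ whenever }x_{ik}\ne0\}$$

is nonempty. Let $I$ be the set of $i$ such that $x_{ik}\ne0$ for some $k\in\mathcal K$. Fix a persistent $\pi$-anchor and put $w=\min_{i\in I}|z_i|$. Then $w\ge c$, and $z_i\le-w$ for all $i\in I$.

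Each coordinate $k\notin\mathcal K$ is used by an input with $q_i\ge1/5$. By (13), $\sigma_k\le Ce^{-c\tau}$ for such $k$. Consequently $s_i\le Ce^{-c\tau}$ for $i\notin I$.

*A first bound on $w$.* Let $S=\max_{k\in\mathcal K}\sigma_k$ and $c_1=\min\{\gamma,\sigma_0\}/2$. We have $s_i\le\max\{S,Ce^{-c\tau}\}$. So at times when $S\le c_1/\sqrt{\ell(\tau)}$, every $i\in I$ satisfies

$$q_i\le\exp\big(-\gamma^2/(2s_i^2)\big)\le C(2+\tau)^{-2}.$$

Let $\tau_1\le\tau$ be the last time at which $S\ge c_1/\sqrt\ell$. It exists because the inequality holds at time zero. Applying (13) from $\tau_1$ gives $S(\tau)\ge cS(\tau_1)\ge c/\sqrt{\ell(\tau)}$. Some $i\in I$ has $s_i\ge\xi S$, so

$$w(\tau)\le C\sqrt{\ell(\tau)}.\tag{16}$$

*A sharp bound on $w$.* For $i\in I$ we have $s_i\le C/|z_i|$ and $q_i\le\varphi(z_i)/|z_i|$. Therefore

$$\|\nabla U\|\le C\sum_is_iq_i\le C\varphi(w)/w^2+Ce^{-c\tau}.$$

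Also $\|\nabla_\sigma\psi_i\|\le\varphi(z_i)\le1/|z_i|\le C/w$ for every $i$. For $i\notin I$ this uses $1/|z_i|\le Ce^{-c\tau}$ and (16). By (8),

$$\|\mu'\|\le\|\nabla U\|+C\alpha,\qquad\|\sigma'\|\le\|\nabla U\|+C\alpha/w.$$

Differentiating $a_i/s_i$ at an index attaining the minimum gives, almost everywhere,

$$w'\le C\big(w\|\mu'\|+w^2\|\sigma'\|\big)\le C\big(\varphi(w)+w\alpha+w^2e^{-c\tau}\big).$$

Define $F(\tau)=\int_0^{w(\tau)}dz/\varphi(z)$. Since $w\ge c$, we have $F\asymp1/(w\varphi(w))$. With (16), this gives

$$F'\le C+C\big(\ell\,\alpha+\ell^{3/2}e^{-c\tau}\big)F.$$

By (12) and (15), for $\tau\ge T$ the coefficient of $F$ has integral at most $C\ell(\tau)^{-1/2}$ over $[\tau,2\tau]$. So there is a constant $\tau_0\ge T$ such that Grönwall's inequality gives

$$\sup_{[\tau,2\tau]}F\le\tfrac32\big(F(\tau)+C\tau\big)\qquad(\tau\ge\tau_0).$$

By (16), $F\le C$ on $[0,\tau_0]$. Since $\frac32<2$, induction over dyadic intervals gives $F(\tau)\le C\tau$ for all $\tau\ge1$.

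Finally, the index attaining $w$ has $s_i\ge\gamma/w$. By Lemma A.1 and (16),

$$U\ge\frac{\gamma^2\nu(-w)}{2w^2}\ge\frac{c\,\varphi(w)}{w^5}\ge\frac c{w^6F}\ge\frac c{\tau\,\ell(\tau)^3}.$$

There are at least $2p_0m$ such neurons, so $R\ge V\ge c/(\tau\ell(\tau)^3)$. ∎

## C Proofs of Section 4.2

### Proof of Theorem 4.11

Constants are again absolute. Let $\varepsilon=c_2\lambda_0/\chi^2$ for a small constant $c_2$, and let $\rho=\hat\sigma\varepsilon^{3/2}$. Note that $\lambda_0\le1/2$, because the diagonal entries of $\boldsymbol\Theta^\infty$ equal $1/2$. The constants in the hypotheses are chosen after $c_2$, so we may assume $\sigma_0\le\rho\le\hat\sigma$.

**(1) Initialization.** Let $\pi_r$ be the pattern of $\mu_r(0)$, and let $J_0$ have blocks $m^{-1/2}v_r\pi_{ri}\mathbf x_i^\top$. By Lemma A.3, the scalar Chernoff bound and Gaussian tail bounds, the following hold with probability at least $1-\delta$:

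- $J_0J_0^\top=\frac1m\sum_r\mathbf M_{\pi_r}\succeq0.9\lambda_0\mathbf I$.
- For each $i$, at most $4\varepsilon m$ neurons have $|a_{ri}(0)|\le2\varepsilon\hat\sigma$.
- $\|\mu(0)\|\le2\hat\sigma\sqrt{md}$ and $R(0)\le\|\mathbf Y\|^2+Cn\hat\sigma^2\log(2n/\delta)$.

**(2) Regularity.** Let $\theta$ be within distance $\rho\sqrt m$ of $\theta(0)$. Call the pair $(r,i)$ *bad* if $|a_{ri}(0)|\le2\varepsilon\hat\sigma$ or $\|\theta_r-\theta_r(0)\|>\varepsilon\hat\sigma$. For each $i$ there are at most $5\varepsilon m$ bad pairs. Every other pair keeps its sign and has $|a_{ri}|\ge\varepsilon\hat\sigma$.

Since $\frac1m\sum_rs_{ri}^2\le2\sigma_0^2+2\rho^2\le4\rho^2$, the sum of $z_{ri}^{-2}$ over these other pairs is at most $4\varepsilon m$ for each $i$. Using $\Phi(-|z|)\le1/|z|$ and Lemma A.1, we get

$$\frac1m\sum_r(\Phi_{ri}-\pi_{ri})^2\le9\varepsilon,\qquad\frac1m\sum_r\frac{\varphi_{ri}^2}{q_{ri}}\le9C_0\varepsilon.$$

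Let $G$ be the set of all neurons. The matrix $(J_G-J_0)(J_G-J_0)^\top$ is the entrywise product of $\mathbf X\mathbf X^\top$ with a positive semidefinite matrix whose diagonal entries are at most $9\varepsilon$. Schur's product theorem gives $\|J_G-J_0\|^2\le9\varepsilon\chi^2=9c_2\lambda_0$.

For small $c_2$, the point is therefore $(\lambda,\beta)$-regular with

$$\lambda=\tfrac56\lambda_0,\qquad\beta=9C_0\varepsilon,\qquad\eta=C_0,\qquad\kappa\le2.$$

**(3) Convergence.** Take $M=4\hat\sigma\sqrt d$ and $\Sigma=20\Sigma_0$. The first condition in (4) holds at $t_0=0$. The hypotheses give $\Sigma\le c_3\rho/\Lambda$, where $c_3$ can be made as small as we wish.

The function $x\log(3A/x)$ increases on $(0,A]$, and $\log(3A\Lambda/\rho)\le C\Lambda$. Hence

$$\Sigma\log(3A/\Sigma)\le c_3\big(C+\log(1/c_3)\big)\rho.$$

This gives the second condition in (4) for small $c_3$, so Lemma 4.8 applies.

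**(4) Rates.** Let $R_*=5\chi^2\Sigma^2$, so that $10V\le R_*$ at all times. Let $t_*$ be the first time at which $R\le R_*$. Before $t_*$, Lemma 4.7(I) gives $\dot R\le-\frac54\lambda_0R$. Thus, for $t\le\frac54t_*$,

$$R(t)\le R(\tfrac45t)\le e^{-\lambda_0t}R(0).$$

After $t_*$, both cases of Lemma 4.7 give $\dot R\le-R^2/(Cm\Sigma^2)$. Case (I) uses $R\le R_*$ and $\lambda m\ge\chi^2$, and case (II) uses $\omega\le2\Sigma$. For $t>\frac54t_*$ we have $t-t_*\ge t/5$, and so

$$R(t)\le\Big(\frac1{R_*}+\frac t{Cm\Sigma^2}\Big)^{-1}.$$

This proves the bound on $R$. Finally, (3), Young's inequality and Lemma A.2 give

$$\frac d{dt}\|\mathbf e\|^2\le-\tfrac65\|J^\top\mathbf e\|^2+\tfrac54\|\nabla V\|^2\le-\lambda_0\|\mathbf e\|^2+\frac{C\chi^4\Sigma^2}m.$$

Integrating proves the bound on $\mathbf e$. ∎

## D Proofs of Section 4.3

### Proof of Theorem 4.12

We use the event and the constants from the proof of Theorem 4.3, and return to the time $t$. For $t\le mT$, (10) gives $\|\theta_r(t)-\theta_r(0)\|\le C(\zeta+t/m)$. The maps $\nabla\psi_i$ are Lipschitz on $\Omega$, and $\|J\|\le\sqrt n$ always. Hence, for all $t$,

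$$\|JJ^\top(t)-\bar{\boldsymbol\Theta}\|\le C\min\{1,\zeta+t/m\}.$$

Taking $t=0$ shows that $\bar{\boldsymbol\Theta}\succeq\frac\lambda2\mathbf I$ for small $\zeta$. The difference $\mathbf d(t)=\mathbf e(t)-e^{-t\bar{\boldsymbol\Theta}}\mathbf e(0)$ satisfies $\mathbf d(0)=0$ and

$$\dot{\mathbf d}=-\bar{\boldsymbol\Theta}\mathbf d-(JJ^\top-\bar{\boldsymbol\Theta})\mathbf e-J\nabla V.$$

By (11) and Lemma A.2, the last two terms have norm at most

$$C(\zeta+t/m)e^{-\lambda t}\zeta\sqrt m+C/\sqrt m\le C\zeta^2\sqrt m.$$

Therefore $\|\mathbf d(t)\|\le C\zeta^2\sqrt m=C\log(2/\delta)/\sqrt m$, which is the first claim.

For the second claim, fix $T'\ge T$ and $\delta$. Steps (2) and (3) of the proof of Theorem 4.3 apply on $[0,T']$, with constants depending on $T'$. The functions $\tau\mapsto U(\bar\theta_r(\tau))$ are i.i.d., uniformly bounded and uniformly Lipschitz. The law of large numbers on a finite grid, together with (10), gives

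$$\sup_{t\le mT'}|V(t)-\bar V(t/m)|\to0\quad\text{in probability.}$$

For $t\ge mT'$, Theorem 4.3 gives $V(t)\le C/T'$ with probability at least $1-\delta$, where $C$ depends on neither $T'$ nor $\delta$. Also $\bar V(t/m)\le\bar V(T')$, which tends to zero as $T'\to\infty$ by Lemma 4.10. Letting $m\to\infty$, then $T'\to\infty$ and $\delta\to0$, completes the proof. ∎
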